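# On the Number of Disturbance-Free Records Required by the Stochastic Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic fundamental lemma of Ou, Pan and Faulwasser replaces disturbance measurements by input-output data recorded while the disturbance is absent. Its rank condition involves modes of the VARX model that no input reaches, and that only the echo of earlier disturbances excites. We ask how many such quiet records are needed for the condition to hold robustly. We consider stabilizable models with $p$ outputs, i.i.d. zero-mean log-concave disturbances, and records with independent steady-state histories. We measure the least singular value of the Hankel matrix under the best unconstrained input. With one record this value is, with high probability and up to explicit prefactors, exponentially small in the total damping of the unreachable modes. With $p+1$ records and bounded coefficient sums it is almost surely at least of order $H^{-p/2-\varepsilon}$, where $H$ is the half-life of these modes. Both the count and the exponent are sharp for the Moore–Penrose VARX models of lag $L\to\infty$ of any minimal plant without poles on the unit circle. For these models, $p$ or fewer records give exponential decay in $L$, with an exact random rate for $p$ records, whereas $p+1$ records give $L^{-p/2+o(1)}$.

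**Keywords:** fundamental lemma, stochastic systems, persistency of excitation, VARX models, random power series, Bézout equation

## 1. Introduction

The fundamental lemma of Willems et al. (2005) represents the trajectories of a controllable linear system by a Hankel matrix of recorded data. It has been extended to several records (van Waarde et al., 2020), to uncontrollable systems (Yu et al., 2021), and to lower bounds on singular values (Coulson et al., 2022; Berberich et al., 2022). Stochastic versions add measured or estimated disturbances to the Hankel matrix (Pan et al., 2023, 2026).

Ou et al. (2025) remove the disturbance rows. They treat each disturbance as an initial condition of a Vector AutoRegressive model with eXogenous input (VARX), and they use data from a quiet period, such as the night in a power system. The data must then span all initial trajectories, including those that the undisturbed plant cannot produce. For a plant of order $n$ with $p$ outputs and a model of lag $L$, inputs alone miss $pL-n$ directions, see also Alsalti et al. (2023). Ou et al. observe that disturbances from before the quiet period can supply them.

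This echo dies out, and neither a longer record nor a stronger input renews it. This raises the question studied here: *how many quiet records are needed before the echo is strong enough to be used?* For stabilizable models, i.i.d. zero-mean log-concave disturbances, independent steady-state histories and unconstrained inputs, we prove the following.

- With one record, the least singular value is with high probability exponentially small in the total damping of the unreachable modes, up to explicit prefactors (Theorem 1).
- With $p+1$ records, it has a lower bound that is polynomial in the half-life of these modes and in the size of the coefficients, simultaneously for all models (Theorem 2).
- For the Moore–Penrose models used by Ou et al., and minimal plants without poles on the unit circle, $p+1$ is the exact threshold between exponential and polynomial decay in $L$. We determine the decay for $p$ and for $p+1$ records (Theorem 3).

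Rank considerations do not reveal this threshold, since $p$ records give full rank almost surely.

The closest result in control is Theorem 1 of Yu et al. (2021). It identifies the column space of data from an uncontrollable system but gives no singular value bounds. The quantitative lemmas cited above assume controllability. In the scalar case, the unreachable modes of Moore–Penrose models are the extraneous roots of minimum-norm prediction (Kumaresan, 1983; Usevich, 2010). Beckermann and Townsend (2017) and Chen et al. (2025) bound singular values of Krylov matrices generated by symmetric matrices, and Onatski and Kargin (2024) treat full rectangular random Toeplitz matrices. Our matrices are generated by non-normal dynamics, and in the simplest case they are triangular Toeplitz.

We borrow three classical ideas. Zeros of a symbol cause exponentially small singular values of Toeplitz matrices (Böttcher and Silbermann, 1999). Invertibility of compressed multiplication operators is governed by a Bézout equation (Carleson, 1962; Fuhrmann, 1968). Such equations can be solved by a $\bar\partial$-correction (Hörmander, 1967). The main new ingredient is Lemma 4, which gives the exact growth exponent of Bézout solutions for a random power series.

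Section 2 describes the setting. Section 3 treats general models, Section 4 treats Moore–Penrose models, and Section 5 concludes.

#### Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|M\|$ for the spectral norm of a matrix, and $\sigma_{\min}(M)=\min_{|w|=1}|wM|$ over row vectors $w$. The open unit disk is $\mathbb D$, area measure is $\mathrm dA$, and $d=d(z)=1-|z|$. For a Laurent series $f$, $\|f\|_s$ is the root mean square of $|f|$ on $|z|=s$, and $\|f\|$ is its value at $s=1$. The projection $\mathcal P_-$ keeps the negative powers of $z$. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. VARX model and quiet records

Consider
$$y_t=\hat A\,y_{[t-L,t-1]}+\hat B\,u_{[t-L,t-1]}+v_t,\qquad y_t,v_t\in\mathbb R^p,\quad u_t\in\mathbb R^m, \tag{1}$$
with $\hat A=[\hat A_0\ \cdots\ \hat A_{L-1}]$ and $\hat B$ partitioned likewise. The window $\xi_t=(u_{[t-L,t-1]},y_{[t-L,t-1]})$ is a state of (1). Let $\mathcal R$ be the subspace of windows reachable from rest with $v=0$. Let the rows of $\Pi$ be an orthonormal basis of $\mathcal R^\perp$, whose dimension $\nu$ we assume positive. Since $\mathcal R$ is invariant, the *hidden state* $h_t=\Pi\xi_t$ obeys
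$$h_{t+1}=Fh_t+Gv_t$$
for some $F$ and $G$, whatever the input.

**Assumption 1 (Stabilizability).** All eigenvalues $\zeta_1,\dots,\zeta_\nu$ of $F$ lie in $\mathbb D$.

**Assumption 2 (Quiet records).** There are $k$ records. In record $j$ we have $v^j_t=0$ for $t\ge0$ and $h_0^j=\sum_{i\ge0}F^iGv^j_{-1-i}$. The vectors $v_t^j$ with $t<0$ and $1\le j\le k$ are i.i.d. with a log-concave density, mean zero and covariance $\Sigma$.

Gaussian disturbances are covered, as are the uniform ones in the example of Ou et al. (2025). Put
$$V_i=[v^1_{-1-i}\ \cdots\ v^k_{-1-i}],\qquad V(z)=\sum_{i\ge0}V_iz^i,\qquad X=\sum_{i\ge0}F^iGV_i .$$

For a horizon $N$, the Hankel matrix $\mathcal D$ has the columns $(\xi^j_t,u^j_{[t,t+N-1]})$, where $0\le t\le T_j$ and $1\le j\le k$. In particular, each record includes the window that ends with the last disturbed sample. For $k=1$, full row rank of $\mathcal D$ is the excitation condition in Assumption 3 of Ou et al. (2025).

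We use two facts on log-concave laws. They are preserved by products, linear maps and weak limits (Prékopa, 1973). A centered log-concave density with identity covariance is at most $Ke^{-c|x|}$, with constants depending only on the dimension (see Kim and Samworth, 2016).

### 2.2. The best attainable excitation

For a row vector $\eta$, define the *impulse response* and the *echo*
$$f_\eta(z)=\sum_{t\ge0}\eta F^tG\,z^{-t-1},\qquad e_\eta(z)=\sum_{t\ge0}\eta F^tX\,z^{-t-1}.$$
We write $f_t$ and $e_t$ for their coefficients, and set
$$\sigma_k=\min_{\eta\neq0}\frac{\|e_\eta\|}{|\eta|},\qquad \mu_k=\min_{\eta\ne0}\frac{\|e_\eta\|}{\|f_\eta\|}.$$
Complex $\eta$ give the same minima. Let
$$W=\sum_{t\ge0}F^tGG^\top (F^t)^\top,\qquad \gamma=1+\sum_i\big(\|\hat A_i\|+\|\hat B_i\|\big).$$

**Lemma 1 (Excitation ceiling).** *Under Assumptions 1 and 2, the supremum of $\sigma_{\min}(\mathcal D)$ over all inputs and record lengths equals $\sigma_k$. Moreover, $W\succeq\gamma^{-2}I$, so that*
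$$\mu_k/\gamma\le\sigma_k\le\|W\|^{1/2}\mu_k. \tag{2}$$

*Proof.* Testing $\mathcal D$ with the rows $(\eta\Pi,0)$ gives $\sigma_{\min}(\mathcal D)\le\sigma_k$.

Conversely, fix $T$ and apply the input $\alpha\bar u$ in every record. Here $\bar u$ vanishes up to time $T+N$ and is afterwards persistently exciting of order $N+\dim\mathcal R$. Then $\mathcal D=\mathcal D_0+\alpha\mathcal D_1$, and the columns of $\mathcal D_1$ with $t\le T$ vanish. By the fundamental lemma for the reachable part, the columns of $\mathcal D_1$ span $\mathcal R\times\mathbb R^{mN}$. As $\alpha\to\infty$, every accumulation point of the minimizing unit rows therefore has the form $(\eta\Pi,0)$. Hence
$$\liminf_{\alpha\to\infty}\sigma_{\min}(\mathcal D)^2\ge\min_{|\eta|=1}\sum_{t\le T}|\eta F^tX|^2,$$
and we let $T\to\infty$.

Finally, solving (1) for $v$ shows that any window $\xi_L$ is reached from $\xi_0=0$ with $|v_{[0,L-1]}|\le\gamma|\xi_L|$. For $\xi_L=\Pi^\top\eta^\top$ this gives
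$$|\eta|^2=\sum_{t<L}\eta F^{L-1-t}Gv_t\le\|f_\eta\|\,\gamma|\eta|.$$
Since $\|f_\eta\|^2=\eta W\eta^\top$, the claim follows. ∎

**Remark 1 (Prediction error).** Suppose that the records are only known to be quiet up to residual disturbances of total norm $\epsilon$. Let the unit row $\eta$ attain $\sigma_k>0$, and take $a\in\mathbb R^p$ with $|a|=\epsilon/\sigma_k$. Both models $[\hat B\ \hat A]\pm a\eta\Pi$ explain the quiet data within this tolerance, for every input. Their one-step predictions from the unit window $\Pi^\top\eta^\top$ differ by $2\epsilon/\sigma_k$. Thus no predictor can guarantee an error below $\epsilon/\sigma_k$ for all models consistent with the data.

By Lemma 1, $(F,G)$ is controllable, so $X$ has a density. A generic pair $(F,X)$ is controllable exactly when $k$ is at least the largest geometric multiplicity of an eigenvalue of $F$. This multiplicity is at most $p$, so $\sigma_p>0$ almost surely. One record need not suffice.

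**Example 1 (Two identical channels).** Let $x_{t+1}=ax_t+u_t$ and $y_t=x_t$ in $\mathbb R^2$, with $a\neq0$. The Moore–Penrose model of lag $2$ (see Section 4) has
$$\hat A=\frac{a^2}{1+a^2}\,[I\ \ aI],\qquad F=-\frac a{1+a^2}\,I_2 .$$
Hence $\sigma_1=0$. Invertibility of the first block of $\hat A$, which Ou et al. (2025) state as sufficient for full rank, is therefore not sufficient.

## 3. Excitation by past disturbances

Define the *half-life* $H$ and the *total damping* $\Lambda$ of the hidden state by
$$H=\min\{t\ge1:F^tW(F^t)^\top\preceq W/4\},\qquad \Lambda=\sum_{i=1}^\nu(1-|\zeta_i|).$$
The numbers $\mu_k$, $H$ and $\Lambda$ do not depend on the coordinates of $h$. In this section we choose coordinates with $W=I$. Then
$$FF^\top+GG^\top=I,\qquad\|F^t\|\le2\cdot2^{-t/H},\qquad\nu\le pH. \tag{3}$$
The last inequality holds because $I-F^H(F^H)^\top$ is positive definite and has rank at most $pH$.

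### 3.1. A single record

**Theorem 1 (One record).** *Let Assumption 2 hold with $k=1$, and let $\delta\in(0,1)$. There are $K,c>0$, depending only on $\delta$, $p$ and $\Sigma$, such that every model satisfying Assumption 1 has*
$$\mathbb P\big[\sigma_1\le K\|W\|^{1/2}He^{-c\Lambda}\big]\ge1-\delta .$$

*Proof.* The vector $x=X$ is centered and log-concave, with covariance between $cI$ and $KI$. Put $\mathcal K=[x\ Fx\ F^2x\ \cdots]$. Then $\mu_1=\sigma_{\min}(\mathcal K)$, and $\mathbb E|\mathcal K|^2\le K\nu H\le KH^2$ by (3).

Let $s\in[15/16,1)$ be chosen below, and put $\tau=2e^{-(1-s)\Lambda/(8p)}$. By (2) and Markov's inequality, it suffices to show that
$$\mu_1\le\sqrt p\,(1-s)^{-3/2}\tau|\mathcal K| \tag{4}$$
with probability at least $1-\delta/2$. Since $\mu_1\le|\mathcal K|$, we may assume $\tau\le1-s$.

We first show that every $z$ with $|z|\le s$ is an approximate eigenvalue of $F$. The matrix $\Theta=(I-\bar zF)^{-1}(F-zI)$ satisfies
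$$I-\Theta\Theta^*=(1-|z|^2)(I-\bar zF)^{-1}GG^\top(I-\bar zF)^{-*}.$$
So its singular values are at most $1$, and at most $p$ of them differ from $1$. Their product is
$$\prod_i\Big(1-\frac{(1-|z|^2)(1-|\zeta_i|^2)}{|1-\bar z\zeta_i|^2}\Big)^{1/2}\le e^{-(1-s)\Lambda/8}.$$
As $F-zI=\Theta(I-\bar zF)$, there is a deterministic unit row $\eta_z$, measurable in $z$, with $|\eta_z(F-zI)|\le\tau$. From $|\eta_zG|^2=1-|\eta_zF|^2$ we obtain $|\eta_0G|\ge3/4$, and $|\eta_zG|\le2\sqrt{1-s}$ on $|z|=s$.

Suppose that (4) fails. Then $\mu_1>0$, and $G=\sum_tF^txg_t$ for rows $g_t$ with $\sum_t|g_t|^2\le p/\mu_1^2$. With $g(z)=\sum_tg_tz^t$ and $|z|\le s$,
$$|\eta_zG-(\eta_zx)g(z)|=\Big|\sum_{i,j\ge0}z^j\,\eta_z(F-zI)F^ix\,g_{i+j+1}\Big|\le\frac{\sqrt p\,\tau|\mathcal K|}{(1-s)\mu_1}\le\sqrt{1-s}.$$
Hence $|g(0)|\ge1/(2|\eta_0x|)$, while $|g(z)|\le3\sqrt{1-s}/|\eta_zx|$ on $|z|=s$. Since $|g|^{1/2}$ is subharmonic,
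$$|\eta_0x|^{1/2}\cdot\operatorname*{mean}_{|z|=s}|\eta_zx|^{-1/2}\ge\big(36(1-s)\big)^{-1/4}.$$
Both factors on the left have expectation at most $K$. For the second, this holds because the real or the imaginary part of $\eta_zx$ has a density bounded by $K$. So (4) fails with probability at most $K(1-s)^{1/8}$, which is below $\delta/2$ for $s$ close to $1$. ∎

The loss is caused by the randomness of the history. If $p=1$ and the history were a single unit impulse at $t=-1$, we would have $\mu_1=1$.

### 3.2. The disturbance history as a power series

On any circle in $\mathbb D$ that is centered at $0$ and encloses the eigenvalues of $F$, comparison of coefficients gives
$$e_\eta=\mathcal P_-(f_\eta V). \tag{5}$$
A right inverse of $V$ therefore recovers the impulse response from the echo.

**Lemma 2 (Deconvolution).** *Let $\max_i|\zeta_i|<r<1$, $0<\theta<1$ and $s=r^\theta$. Write $f=f_\eta$ and $e=e_\eta$. If $g$ and $f(I-Vg)$ are holomorphic near $|z|\le s$, then*
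$$\|f\|\le\max_{|z|=s}|g|\cdot\|e\|^{1-\theta}\Big(\|f\|_r\max_{|z|=r}|V|\Big)^\theta .$$

*Proof.* We have $f=\mathcal P_-(fVg)=\mathcal P_-(eg)$ on $|z|=s$. Thus $\|f\|\le\|f\|_s\le\|e\|_s\max_{|z|=s}|g|$. Hölder's inequality for the coefficients gives $\|e\|_s\le\|e\|^{1-\theta}\|e\|_r^\theta$, and (5) bounds $\|e\|_r$. ∎

For $k\ge p$, put $\Delta=\det(VV^*)^{1/2}$ and $\Phi=(d^{p/2}\Delta)^{-3}$. For $k=p+1$, let $\psi$ be the column of signed maximal minors of $V$, so that $V\psi=0$ and $|\psi|=\Delta$. Constants in almost sure statements may depend on $\varepsilon$ and on the realization of $V$.

**Lemma 3 (Size of $V$).** *Let Assumption 2 hold. Almost surely, for every $\varepsilon>0$:*

1. *$|V|\le Kd^{-1/2-\varepsilon}$, $|V'|\le Kd^{-3/2-\varepsilon}$ and $|V_i|\le K(1+i)$.*
2. *If $k=p$, then $\det V$ has a zero in $\mathbb D$, and $\det V(0)\ne0$.*
3. *If $k=p+1$, then $\Delta$ has no zero in $\mathbb D$, and $\int_{\mathbb D}d^{-1+\varepsilon}\Phi\,\mathrm dA<\infty$.*

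*Proof.* By log-concavity, every moment of $|d^{1/2}V(z)|$ is bounded uniformly in $z$. So $\int|d^{1/2}V|^q\,\mathrm dA<\infty$ almost surely for all $q\in\mathbb N$. The sub-mean value inequality on the disk of radius $d/2$ about $z$ gives $|V|\le Kd^{-1/2-2/q}$. Cauchy's estimates complete the first claim.

Next we bound negative moments of $\Delta(z)$ for non-real $z$. The unit sequence $(\sqrt{1-|z|^2}\,z^j)_{j\ge0}$ equals, up to a phase, $\alpha a+\mathrm i\beta b$ with real orthonormal sequences $a,b$ and $\alpha,\beta\ge0$. Here
$$\alpha^2+\beta^2=1,\qquad\alpha^2-\beta^2=\frac{1-|z|^2}{|1-z^2|},\qquad\text{so}\qquad\beta\ge\alpha\beta=\frac{|\operatorname{Im}z|}{|1-z^2|}\ge\frac{|\operatorname{Im}z|}2 .$$
Thus $\sqrt{1-|z|^2}\,V(z)$ equals, up to a phase, $Z=\alpha Y_1+\mathrm i\beta Y_2$. The pair $(Y_1,Y_2)$ is centered and log-concave, with a nonsingular covariance that does not depend on $z$. Its density is at most $Ke^{-c|(Y_1,Y_2)|}$. At the cost of a constant factor in expectations, we may therefore take its $p$ rows to be independent, with a density proportional to $e^{-c|x|}$ on $\mathbb R^{2k}$. All orthogonal projections of this law have bounded densities.

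Now $\det(ZZ^*)^{1/2}=\prod_i\delta_i$, where $\delta_i$ is the distance of row $i$ of $Z$ from the span of the preceding rows. Condition on those rows, and let $\pi$ project onto a complex subspace of dimension $j=k-i+1$ orthogonal to them. The real-linear map $M(x_1,x_2)=\pi(\alpha x_1+\mathrm i\beta x_2)$ has $2j$ singular values of size at least $\beta$. At least $j$ of them are at least $2^{-1/2}$, because
$$|M^\top w|^2+|M^\top(\mathrm iw)|^2=|w|^2$$
on the range of $\pi$. So, conditionally,
$$\mathbb P[\delta_i<t]\le Kt^j\min(1,t/\beta)^j .$$
This gives $\mathbb E\delta_i^{-q}\le K$ for $q<j$, and $\mathbb E\delta_i^{-q}\le K\beta^{2-q}$ for $j=2<q<3$. Therefore
$$\begin{aligned}\mathbb E(d^{p/2}\Delta)^{-1/2}&\le K&&(k=p),\\ \mathbb E(d^{p/2}\Delta)^{-q}&\le K|\operatorname{Im}z|^{2-q}&&(k=p+1,\ 2<q<3).\end{aligned} \tag{6}$$

Let $k=p$. Since $V_0$ has a density, $\det V(0)\ne0$ almost surely. If $\det V$ has no zero, then $\Delta(0)^{-1/2}$ is at most the mean of $\Delta^{-1/2}$ on $|z|=s$, for every $s<1$. By (6), the expectation of this mean tends to $0$ as $s\to1$. So this event has probability zero.

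Let $k=p+1$. By (6), almost surely
$$\int_{\mathbb D}d^{-1+\varepsilon}(d^{p/2}\Delta)^{-q}\,\mathrm dA<\infty \tag{7}$$
for all rational $\varepsilon>0$ and $q\in(2,3)$. The first claim gives $|\psi|\le Kd^{-p}$ and $|\psi'|\le Kd^{-p-1}$. Hence $\Delta\le2\Delta(z)$ on a disk of radius $c\,d^{p+1}\Delta(z)$ about $z$. Since $\int\Delta^{-5/2}\mathrm dA<\infty$, it follows that $\Delta\ge c\,d^{4p+4}$ wherever $\Delta\neq0$, and then everywhere by continuity. Consequently
$$\Phi\le Kd^{-(5p+4)(3-q)}(d^{p/2}\Delta)^{-q},$$
and (7) with $q$ close to $3$ proves the third claim. ∎

### 3.3. A random Bézout equation

**Lemma 4 (Growth of right inverses).** *Let Assumption 2 hold with $k=p+1$. Almost surely:*

1. *There is a holomorphic $g$ on $\mathbb D$ with $Vg=I$ and $|g|\le Kd^{-p/2-\varepsilon}$ for every $\varepsilon>0$.*
2. *For every $\varepsilon>0$ and all small $\delta>0$, every $\tilde g$ holomorphic near $|z|\le1-\delta$ with $V\tilde g=I$ satisfies $\|\tilde g\|_{1-\delta}\ge c\,\delta^{-p/2+\varepsilon}$.*

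*Proof.* The symbol $\lesssim$ denotes an inequality that holds, for every $\varepsilon>0$, up to a factor $Kd^{-\varepsilon}$ or $K\delta^{-\varepsilon}$.

The smooth right inverse $V^\dagger=V^*(VV^*)^{-1}$ satisfies $V\bar\partial V^\dagger=0$. Since $\psi$ spans $\ker V$ and $\psi^*V^*=0$,
$$\bar\partial V^\dagger=\psi\omega,\qquad\omega=\Delta^{-2}\psi^*(V')^*(VV^*)^{-1}.$$
Lemma 3 and the inequality $\sigma_{\min}(V)\ge\Delta/|V|^{p-1}$ give
$$|\psi|\lesssim d^{-p/2},\qquad|V^\dagger|\lesssim d^{1/2}\Phi^{1/3},\qquad|\omega|\lesssim d^{(p-1)/2}\Phi. \tag{8}$$
In particular,
$$\int_{\mathbb D}d^{-(p+1)/2+\varepsilon}|\omega|\,\mathrm dA<\infty\quad\text{for all }\varepsilon>0. \tag{9}$$
Define
$$\chi(z)=\frac1\pi\int_{\mathbb D}\frac{\omega(w)}{z-w}\,\mathrm dA(w),\qquad g=V^\dagger-\psi\chi .$$
Then $\bar\partial\chi=\omega$, so $g$ is holomorphic, and $Vg=I$.

*Upper bound.* We average over the disk of radius $d(z)/2$ about $z$. The mean of $1/|\cdot-w|$ over this disk is at most
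$$K/\max(d(z),d(w))\le Kd(z)^{-\varepsilon}d(w)^{-1+\varepsilon}.$$
By (9), the mean of $|\chi|$ is $\lesssim1$. By Lemma 3, the mean of $\Phi$ is $\lesssim d^{-1}$, so the mean of $|V^\dagger|$ is $\lesssim d^{1/6}$. The mean value property of $g$ now gives $|g|\lesssim d^{-p/2}$.

*A nonzero moment.* We claim that $m_j=\int_{\mathbb D} w^j\omega(w)\,\mathrm dA(w)\ne0$ for some $j\ge0$. Otherwise $\omega$ annihilates every function holomorphic near $\overline{\mathbb D}$. With $\kappa=(1-|z|^2)/(1-\bar zw)$, one such function of $w$ is $(1-\kappa^p)/(z-w)$. Hence
$$\chi(z)=\frac1\pi\int_{\mathbb D}\frac{\kappa^p\,\omega(w)}{z-w}\,\mathrm dA(w),\qquad|\kappa|\le2\min\Big(1,\frac{d(z)}{d(w)}\Big).$$
We average over the annulus $\mathcal S=\{\delta<d<2\delta\}$. There $|\kappa|^p\le K(\delta/d(w))^{(p+1)/2-\varepsilon}$, and the mean of $1/|\cdot-w|$ is at most $K\log(1/\delta)$. By (9), the mean of $|\chi|$ is $\lesssim\delta^{(p+1)/2}$. By Lemma 3,
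$$\operatorname*{mean}_{\mathcal S}\Phi\lesssim1. \tag{10}$$
Then (8) shows that the mean of $|g|$ over $\mathcal S$ is $\lesssim\delta^{1/2}$. Letting $\delta\to0$ gives $g(0)=0$, which contradicts $Vg=I$.

*Lower bound.* Fix $j$ with $m_j\ne0$. We can write $\tilde g=V^\dagger-\psi\tilde\chi$ with $\tilde\chi=-\Delta^{-2}\psi^*\tilde g$. Then $\bar\partial\tilde\chi=\omega$ and $|\tilde\chi|\le|\tilde g|/\Delta$. By Stokes' theorem,
$$2\mathrm i\int_{|z|<t}z^j\omega\,\mathrm dA=\oint_{|z|=t}z^j\tilde\chi\,\mathrm dz .$$
For small $\delta$ and $1-2\delta<t<1-\delta$, the left side has norm at least $|m_j|$. Averaging over $t$, and using Cauchy–Schwarz and (10), we obtain
$$|m_j|\le K\delta^{p/2}\operatorname*{mean}_{\mathcal S}\big(|\tilde g|\,\Phi^{1/3}\big)\lesssim\delta^{p/2}\|\tilde g\|_{1-\delta}.\qquad∎$$

### 3.4. One more record than outputs

**Theorem 2 ($p+1$ records).** *Let Assumption 2 hold with $k\ge p+1$. Almost surely, for every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$ and the disturbance history, such that every model with $p$ outputs satisfying Assumption 1 has*
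$$\sigma_k\ge c\,\gamma^{-1}H^{-p/2-\varepsilon}.$$

*Proof.* Further records cannot decrease $\sigma_k$, so let $k=p+1$. Take $\|f_\eta\|=|\eta|=1$ and $r=2^{-1/(2H)}$. By (3), $\|f_\eta\|_r\le KH$. By Lemma 3, $|V|\le KH$ on $|z|=r$. Lemma 2, with $g$ from Lemma 4, gives
$$1\le K_\theta H^{p/2+\theta}\,\|e_\eta\|^{1-\theta}H^{2\theta}.$$
For small $\theta$ this yields $\mu_k\ge cH^{-p/2-\varepsilon}$, and (2) concludes the proof. ∎

## 4. Moore–Penrose models

Let $(A,B,C)$ be a minimal plant of order $n\ge1$ with observability matrix $\mathcal O_L$, and let $L>n$. Following Sadamoto (2023), Ou et al. (2025) take
$$\hat A=CA^L\mathcal O_L^\dagger,$$
with $\hat B$ such that all trajectories of the plant satisfy (1) with $v=0$. Put
$$\rho=\max_{\lambda\in\operatorname{spec}A}\min(|\lambda|,|\lambda|^{-1}).$$
For $k=p$, let $r_*$ be the smallest modulus of a zero of $\det V$. By Lemma 3, $0<r_*<1$ almost surely. For complex Gaussian coefficients, such zeros were studied by Peres and Virág (2005) and Krishnapur (2009).

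**Theorem 3 (Sharp threshold).** *Let the plant be minimal, let $A$ have no eigenvalue on the unit circle, and let Assumption 2 hold. For large $L$, the Moore–Penrose model satisfies Assumption 1, has $H\le L$, and has bounded $\gamma$ and $\|W\|$. Almost surely, as $L\to\infty$:*

1. *If $k<p$, then $\limsup\sigma_k^{1/L}\le\rho^{\lfloor(p-1)/k\rfloor}$.*
2. *If $k=p$, then $\lim\sigma_k^{1/L}=\max(\rho,r_*)<1$.*
3. *If $k=p+1$, then $\sigma_k=L^{-p/2+o(1)}$.*

*Proof.* Identify a row $b=[b_0\ \cdots\ b_{L-1}]$ with the polynomial $\sum_ib_iz^i$, and put
$$P(z)=z^LI-E(z),\qquad E(z)=\sum_{i<L}\hat A_iz^i .$$
By controllability, $\mathcal R$ is the set of all windows of the plant. So the output part $b$ of $\eta\Pi$ ranges bijectively over the solutions of $b\mathcal O_L=0$. Thus $\nu=pL-n$, $|b|\le|\eta|$ and $f_\eta=bP^{-1}$.

**Step 1: Estimates for stable $A$.** The matrices $\Gamma_L=\mathcal O_L^\top\mathcal O_L$ and their inverses are bounded, and $\hat A_i=CA^L\Gamma_L^{-1}(CA^i)^\top$. Fix $r\in(\rho,1)$. For large $L$ we have $\sum_i|\hat A_i|\le r^L/2$, so
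$$f=bP^{-1}=\sum_{j\ge0}z^{-(j+1)L}\,bE^j\qquad(|z|\ge r).$$
With $f^0=z^{-L}b$ and $|b|=1$, this gives
$$\|f-f^0\|\le r^L,\qquad|f_t|\le2r^{jL}\ \text{ for }t\ge jL,\qquad\|f\|_r\le2r^{-L}. \tag{11}$$

**Step 2: Reduction to stable $A$.** We use the steady-state Kalman filter of $(C,A)$ with zero process noise and unit measurement noise. It exists because the pair is observable and $A$ has no eigenvalue on the unit circle (Kailath et al., 2000). Let $J$ be its gain and $S\succ0$ its innovation covariance. The matrix $A_c=A-JC$ has the eigenvalues of $A$, with the unstable ones reflected in the unit circle. Moreover,
$$U(z)=\big(I+C(zI-A)^{-1}J\big)S^{1/2}$$
is unitary on $|z|=1$. With $C_c=S^{-1/2}C$, direct computation gives
$$U\,C_c(zI-A_c)^{-1}=C(zI-A)^{-1},\qquad U^{-1}=S^{-1/2}-C_c(zI-A_c)^{-1}J .$$

Call a polynomial $b$ an annihilator of $(C,A)$ if $\sum_ib_iCA^i=0$, that is, if $bC(zI-A)^{-1}$ is a polynomial. By the two identities, $b\mapsto bU$ is a bijection onto the annihilators of $(C_c,A_c)$. It preserves degree and norm, and it multiplies the leading coefficient by $S^{1/2}$. Since $P$ is the monic annihilator of degree $L$ with least norm, $PU=S^{1/2}P_c$, where $P_c$ belongs to $(C_c,A_c)$. Hence
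$$bP^{-1}=(bU)P_c^{-1}S^{-1/2}.$$

Apply Step 1 to $(C_c,A_c)$. For large $L$, all $f_\eta$ have their poles in $\mathbb D$. As $(F,G)$ is controllable by the reachability argument in Lemma 1, Assumption 1 follows. The first bound in (11) gives $H\le L$. The function $P^{-1}$ is uniformly bounded on the unit circle, which bounds $\|W\|$. The identities
$$P=S^{1/2}P_cU^{-1},\qquad\sum_i\hat B_iz^i=PC(zI-A)^{-1}B$$
bound $\gamma$, because every factor has a bounded absolute sum of Fourier coefficients on the unit circle.

By (2), it remains to prove the three claims for $\mu_k$. Replacing $(C,A,V)$ by $(C_c,A_c,S^{-1/2}V)$ changes $\mu_k$ by a bounded factor, and it preserves Assumption 2 and $r_*$. So we may assume that $A$ is stable with spectral radius $\rho$.

**Step 3: Fewer than $p$ records.** Since $|V_i|\le K(1+i)$, any $f$ and $e=\mathcal P_-(fV)$ satisfy
$$\Big(\sum_{t\ge t_0}|e_t|^2\Big)^{1/2}\le K\sum_{t\ge t_0}(1+t)^2|f_t|. \tag{12}$$
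Let $q=\lfloor(p-1)/k\rfloor$. As $kqL<pL-n$, some unit $b$ with $b\mathcal O_L=0$ has $e_t=0$ for all $t<qL$. By (11) and (12), $\mu_k\le KL^3r^{qL}$. Letting $r\downarrow\rho$ proves the first claim.

We also record a bound for test vectors. The orthogonal projection of any $b$ onto $\{b\mathcal O_L=0\}$ moves it by at most $K|b\mathcal O_L|$. So if $|b|\ge1$ and $|b\mathcal O_L|$ is small, (11) and (12) give, for every $k$,
$$\mu_k\le K\big(\|e^0\|+L^3|b\mathcal O_L|+L^3r^L\big),\qquad e^0=\mathcal P_-(f^0V). \tag{13}$$

**Step 4: $p+1$ records.** The lower bound is Theorem 2. For the upper bound, let $\ell=\lfloor L/2\rfloor$, and let $\mathcal T=[V_{i-j}]_{0\le i,j<\ell}$ be block lower triangular. We claim that $\sigma_{\min}(\mathcal T)\le\ell^{-p/2+\varepsilon}$ for all large $\ell$.

Otherwise, the first block column of $\mathcal T^\dagger$ gives a polynomial $g$ of degree less than $\ell$ with $\|g\|\le\sqrt p\,\ell^{p/2-\varepsilon}$, such that $Vg-I$ vanishes to order $\ell$ at $0$. On $|z|=1-1/\ell$, the function $Vg-I$ is bounded by a fixed power of $\ell$. Put $\delta=\ell^{-1+\varepsilon'}$. By the Schwarz lemma, $|Vg-I|\le1/2$ on $|z|\le1-\delta$ for large $\ell$. Then $\tilde g=g(Vg)^{-1}$ is a right inverse of $V$ with $\|\tilde g\|_{1-\delta}\le2\|g\|$. For small $\varepsilon'>0$ and large $\ell$, this contradicts Lemma 4.

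Thus some unit $f^0$ supported on $t<\ell$ has $\|e^0\|\le\ell^{-p/2+\varepsilon}$. The corresponding $b$ is supported on $i\ge L/2$, so $|b\mathcal O_L|\le Kr^{L/2}$. Now (13) proves the third claim.

**Step 5: $p$ records, upper bound.** Choose $a$ with $|a|=r_*$ and a unit row $w$ with $wV(a)=0$. Put $f^0_t=a^tw$ for $t<L$. Then, for $t<L$,
$$e^0_t=-\sum_{i\ge L-t}a^{t+i}wV_i,\qquad\text{and}\qquad b\mathcal O_L=\sum_{t<L}a^twCA^{L-1-t}.$$
Hence $\|e^0\|$ and $|b\mathcal O_L|$ are $O(r^L)$ for every $r\in(\max(\rho,r_*),1)$. By (13), $\limsup\mu_p^{1/L}\le\max(\rho,r_*)$.

**Step 6: The zeros are in general position.** We show that, almost surely, every zero $a\in\mathbb D$ of $\det V$ is simple, and that its left null vector $w$ satisfies
$$\liminf_{L\to\infty}|wP(a)|^{1/L}\ge\max(\rho,|a|). \tag{14}$$

First, (14) holds for Lebesgue-almost every $(a,w)$, both in $\mathbb D\times\mathbb C^p$ and in $(-1,1)\times\mathbb R^p$. For $|a|>\rho$ this follows from Step 1. For $|a|<\rho$ we have
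$$P(a)=-M_L(a)+O(|a|^L),\qquad M_L(z)=CA^L\Gamma_L^{-1}(I-zA^\top)^{-1}C^\top .$$
By observability, $|CA^L|\ge c\rho^L$ and the map $Y\mapsto Y(I-zA^\top)^{-1}C^\top$ is injective. So the vector polynomial $\det(I-aA^\top)\,wM_L(a)$, of degree at most $n$ in $(a,w)$, has a coefficient of size at least $c\rho^L$. A polynomial of degree at most $n$ with a coefficient of size at least $1$ is smaller than $t$ in modulus only on a part of measure $O(t^{1/n})$ of any fixed ball (Carbery and Wright, 2001). Taking $t=L^{-2n}$ and applying the Borel–Cantelli lemma gives the assertion.

Now condition on all $V_i$ with $i\ge4$. For non-real $a$, Hermite interpolation shows that $(V_0,\dots,V_3)\mapsto(V(a),V'(a))$ maps onto all pairs of complex matrices. Write $[w]$ for the projective class of $w$. The tuples $(a,[w],V_0,\dots,V_3)$ with $wV(a)=0$ form a manifold, fibered over $(a,[w])$ by affine spaces, of real dimension
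$$2+(2p-2)+(4p^2-2p)=4p^2 .$$
On each fiber, $(\det V)'(a)$ is a nonzero polynomial. So the tuples for which $a$ is a multiple zero or (14) fails form a null set. A smooth map between manifolds of equal dimension sends null sets to null sets, so the projection of this set to $(V_0,\dots,V_3)$ is null. These coefficients have a density, which proves the claim for non-real zeros. For real $a$ and $w$ the argument is the same, with dimension $1+(p-1)+(4p^2-p)$.

**Step 7: $p$ records, lower bound.** Fix $r\in(\rho,1)$ and a small $\theta>0$ such that $s=r^\theta>r_*$ and $\det V$ has no zero on $|z|=s$. Let $a_j$ be the finitely many zeros in $|z|<s$, with left null vectors $w_j$. Let $R$ be the Lagrange interpolation polynomial with
$$R(a_j)=(w_jP(a_j))^\dagger w_j .$$
For large $L$, the function $w_j(I-PR)$ vanishes at $a_j$. At that point $V^{-1}$ has a simple pole, and the rows of its residue are multiples of $w_j$. Hence $g=V^{-1}(I-PR)$ is holomorphic near $|z|\le s$. By (14),
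$$\max_{|z|=s}|g|\le\max(\rho,r_*)^{-L}e^{o(L)}.$$
Moreover, $f(I-Vg)=bR$ is a polynomial. For every unit $b$ with $b\mathcal O_L=0$, Lemma 2 and (11) now give
$$\tfrac12\le\max(\rho,r_*)^{-L}e^{o(L)}\,\|e\|^{1-\theta}\,r^{-\theta L}.$$
Letting $L\to\infty$ and then $\theta\to0$ proves the second claim. ∎

Table 1 compares the rank condition with its quantitative counterpart. The last row shows that the exponent $p/2$ in Theorem 2 cannot be improved.

**Table 1.** Best attainable excitation in the setting of Theorem 3.

| Records | Full rank attainable | Least singular value as $L\to\infty$ |
|---|---|---|
| $k<p$ | depends on the plant | at most $(\rho^{\lfloor(p-1)/k\rfloor}+o(1))^L$ |
| $k=p$ | almost surely | $(\max(\rho,r_*)+o(1))^L$ |
| $k=p+1$ | almost surely | $L^{-p/2+o(1)}$ |

## 5. Conclusion

A fundamental lemma built from quiet data relies on past disturbances to excite the modes that inputs cannot reach. Under Assumptions 1 and 2, the excitation provided by one record is with high probability exponentially weak in the total damping of these modes, however long the record is. With $p+1$ records it has a polynomial lower bound. For Moore–Penrose models of minimal plants without poles on the unit circle, no smaller number avoids exponential decay in the lag, and the exponent $p/2$ is exact. In particular, a single-output plant needs two quiet periods.

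The lower bounds allow inputs of arbitrary amplitude and require each record to include the last disturbed window. Bounded inputs, dependent histories and the exact exponent for $k\ge p+2$ remain open.

## References

Alsalti, M., Lopez, V.G., Müller, M.A., 2023. Notes on data-driven output-feedback control of linear MIMO systems. arXiv preprint.

Beckermann, B., Townsend, A., 2017. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38.

Berberich, J., Iannelli, A., Padoan, A., Coulson, J., Dörfler, F., Allgöwer, F., 2022. A quantitative and constructive proof of Willems' fundamental lemma and its implications. arXiv:2208.00905.

Böttcher, A., Silbermann, B., 1999. *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

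Carleson, L., 1962. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.* 76.

Chen, T., Epperly, E.N., Meyer, R.A., Musco, C., Rao, A., 2025. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

Coulson, J., van Waarde, H., Dörfler, F., 2022. Robust fundamental lemma for data-driven control. arXiv:2205.06636.

Fuhrmann, P.A., 1968. On the corona theorem and its application to spectral problems in Hilbert space. *Trans. Amer. Math. Soc.* 132.

Hörmander, L., 1967. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73.

Kailath, T., Sayed, A.H., Hassibi, B., 2000. *Linear Estimation*. Prentice Hall.

Kim, A.K.H., Samworth, R.J., 2016. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.

Krishnapur, M., 2009. From random matrices to random analytic functions. *Ann. Probab.* 37.

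Kumaresan, R., 1983. On the zeros of the linear prediction-error filter for deterministic signals. *IEEE Trans. Acoust. Speech Signal Process.* 31.

Onatski, A., Kargin, V., 2024. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

Ou, R., Pan, G., Faulwasser, T., 2025. A stochastic fundamental lemma with reduced disturbance data requirements. arXiv:2502.09131.

Pan, G., Ou, R., Faulwasser, T., 2023. On a stochastic fundamental lemma and its use for data-driven optimal control. *IEEE Trans. Automat. Control* 68.

Pan, G., Reinhardt, D., Gros, S., Faulwasser, T., 2026. Uncertainty propagation under residual disturbances: A smart-home case study. arXiv:2605.15851.

Peres, Y., Virág, B., 2005. Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process. *Acta Math.* 194.

Prékopa, A., 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

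Sadamoto, T., 2023. On equivalence of data informativity for identification and data-driven control of partially observable systems. *IEEE Trans. Automat. Control* 68.

Usevich, K., 2010. On signal and extraneous roots in singular spectrum analysis. arXiv:1006.3436.

van Waarde, H.J., De Persis, C., Camlibel, M.K., Tesi, P., 2020. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Syst. Lett.* 4.

Willems, J.C., Rapisarda, P., Markovsky, I., De Moor, B.L., 2005. A note on persistency of excitation. *Systems Control Lett.* 54.

Yu, Y., Talebi, S., van Waarde, H.J., Topcu, U., Mesbahi, M., Açıkmeşe, B., 2021. On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma. arXiv:2102.02953.
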